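\documentclass[3p,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Bs}{\mathcal{B}}
\newcommand{\Ps}{\mathcal{P}}
\newcommand{\As}{\mathsf{A}}

\begin{document}
\begin{frontmatter}
\title{Passive system approximation at every frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We ask how close a passive transfer function $G(s)$ can stay, frequency by frequency, to a stable non-passive immittance or scattering matrix $H(s)$. Matrix nearness gives a lower bound $d(\omega)$ for the error. We prove that there is a passive $G(s)$, in general irrational, whose error at almost every frequency is at most a constant times the $L^r$ maximal function of $d$, in the Frobenius and spectral norms simultaneously. The constant depends only on $r>1$, and not on the order, the conditioning or the number of ports. Hence a single system is optimal within an absolute factor in both the least squares and the worst case sense. If $H(s)$ has order $N$ and $p$ ports, an extra error $\varepsilon$ allows a rational $G(s)$ of order $O(pN\log^4(\kappa/\varepsilon))$, where $\kappa$ bounds the size and conditioning of a realization. For immittances, the estimate fails for $r=1$ and for the trace norm, and we identify the even, bounded, continuous tolerances for which the weighted lower bound is attainable up to a constant. For scattering matrices the best least squares constant is $\sqrt2$.
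\end{abstract}
\begin{keyword}
Passivity \sep matrix nearness \sep stable projection \sep rational approximation
\end{keyword}
\end{frontmatter}

\section{INTRODUCTION}
A model fitted to the responses of a passive device is often slightly active in a few frequency bands. It must be made passive before simulation, and the repair should not spoil the fit elsewhere. Hamiltonian perturbation \cite{sgt} and optimization of the residues \cite{coelho,klap} do this with fixed poles, while the methods of \cite{gillis,fazzi,cherifi} minimize a change in the realization matrices. Knockaert \cite{kno} proposed a global method for immittances. He replaces $H(i\omega)+H(i\omega)^H$ by a rational approximation of the nearest positive semidefinite matrix, and then takes the stable part. The Hermitian part of the result is almost optimal at every frequency, in both the Frobenius and the spectral norm. The skew-Hermitian part, however, is dictated by causality, and \cite{kno} gives no bound for it. This leaves open whether the transfer function itself can be as near as matrix nearness suggests.

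In this paper we show that it can, up to a local average and a constant that is independent of the system (Theorem \ref{main}). The result covers scattering matrices as well as immittances, and the comparison is with all passive systems of all orders. The stable projection is unbounded in the worst case norm. The key point is that it need only be bounded in a different norm, a square root of the dual of the error norm (Theorem \ref{maj}). The same principle tells us which frequency weights are admissible (Theorem \ref{weights}). For rational $H(s)$ and an extra error $\varepsilon$ we obtain an order polylogarithmic in $1/\varepsilon$ (Theorem \ref{rat}). For scattering matrices we also find the sharp least squares constant and a linearly convergent iteration (Theorem \ref{ls}). Two counterexamples show that the restrictions on the exponents in the main theorem are needed.

For one port, the analytic majorants that we use follow from classical results of Helson and Szeg\H{o} \cite{hs}, Hunt, Muckenhoupt and Wheeden \cite{hmw}, Coifman and Rochberg \cite{cr}, and Rubio de Francia \cite{rdf}. Multiplying a scalar majorant by the identity loses a factor $\sqrt p$ in the Frobenius norm. To avoid this loss we carry the duality and iteration method of \cite{rdf} over to matrix weights, and finish with the known matrix form of the Helson--Szeg\H{o} argument \cite{pousson,tv}. The closest dimension-free results we know are those of Kaftal, Larson and Weiss \cite{klw} and Pisier \cite{pisier}. They concern analytic approximation in two global norms at once, rather than a passivity constraint with a bound at each frequency.

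\section{PASSIVITY AND MATRIX NEARNESS}
Notation: $X^T$ and $X^H$ are the transpose and the Hermitian transpose, and $\re X=(X+X^H)/2$. For Hermitian $X$, the matrix $X_+$ is obtained by setting the negative eigenvalues to zero. The Schatten norm $|X|_q$ is the $\ell^q$ norm of the singular values, so $q=1,2,\infty$ give the trace, Frobenius and spectral norms. The conjugate exponent of $q$ is $q'$. The Hardy spaces of the right halfplane are $\Hs^t$, and $P_+$ is the stable projection, i.e., the orthogonal projection of $L^2$ onto $\Hs^2$. The Poisson integral of $u$ at $s$ is $\Ps_su$, and $d\mu=d\omega/(\pi(1+\omega^2))$. The average of $u\ge0$ over an interval $J$ is $\langle u\rangle_J$, and
\[
M_ru(\omega)=\sup_{J\ni\omega}\langle u^r\rangle_J^{1/r}.
\]
Relations on the imaginary axis hold almost everywhere. The order of a rational matrix, written $\deg$, is its McMillan degree.

Throughout, $H(s)$ is a $p\times p$ transfer function that is real, $H(\bar s)=\overline{H(s)}$, and stable, $H\in\Hs^\infty$. It need not be rational. A function $G(s)$ analytic in the open right halfplane is \emph{passive} if it satisfies there
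\[
\re G(s)\ge0\quad\text{(immittance case)},\qquad |G(s)|_\infty\le1\quad\text{(scattering case)}.
\]
Passive functions belong to the Smirnov class. Thus $G-H\in\Hs^t$ as soon as its boundary values are in $L^t$. In the two cases we define the \emph{violation} at $s=i\omega$ by
\[
V(\omega)=(-\re H)_+\qquad\text{and}\qquad V(\omega)=\big((H^HH)^{1/2}-I\big)_+ ,
\]
respectively, and we put $d_q(\omega)=|V(\omega)|_q$. This is a bounded even function.

\begin{proposition}\label{lower}
Every passive $G$ satisfies $|G(i\omega)-H(i\omega)|_q\ge d_q(\omega)$ for $1\le q\le\infty$.
\end{proposition}
\begin{proof}
For an immittance, let $\Pi$ be the orthogonal projection onto the range of $V$. Then $\Pi\re(G-H)\Pi\ge V\ge0$, and neither compression nor taking the Hermitian part increases a Schatten norm. For a scattering matrix, Mirsky's inequality \cite{bhatia} bounds $|G-H|_q$ from below by the $\ell^q$ distance between the two lists of singular values.
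\end{proof}

\begin{remark}
For immittances there are two obvious repairs. Adding $(\sup d_\infty)I$ commits the largest error at every frequency and at every port. The ideal limit of the method of \cite{kno} is $H+2P_+V$ when $V\in L^2$. Its worst case error is not bounded by any fixed multiple of $\sup d_\infty$, because $P_+$ is unbounded on $L^\infty$.
\end{remark}

\begin{remark}\label{sym}
If $G$ is passive, so are $\frac12(G(s)+\overline{G(\bar s)})$ and $\frac12(G+G^T)$. The first operation preserves all our error bounds, and so does the second when $H=H^T$. Each at most doubles the order. We may therefore ignore realness and reciprocity in the proofs.
\end{remark}

\section{ANALYTIC MAJORANTS}
An \emph{analytic majorant} of a matrix function $W(\omega)\ge0$ is an analytic function $\Delta(s)$ that is the Poisson integral of its boundary values and satisfies $\re\Delta(i\omega)\ge W(\omega)$. In particular it is a passive immittance. Both passivation problems reduce to finding a small majorant.

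\begin{proposition}\label{red}
In the immittance case let $W=V$. In the scattering case let $W$ be the violation of the immittance
\[
\hat H=\begin{bmatrix}I&2H\\0&I\end{bmatrix}.
\]
Then $|W|_q=d_q$, and every analytic majorant $\Delta$ of $W$ yields a passive $G$ with $|G-H|_q\le4|\Delta|_q$ on the imaginary axis, for all $q$. If $H$ and $\Delta$ are stable and rational, then so is $G$, and $\deg G\le\deg H+2\deg\Delta$.
\end{proposition}
\begin{proof}
For an immittance take $G=H+\Delta$. In the scattering case the eigenvalues of $\re\hat H$ are $1\pm\sigma_j$, where $\sigma_j$ are the singular values of $H$. Hence $|W|_q=d_q$. Let $\Delta_1,\Delta_2$ be the diagonal blocks of $\Delta$ and let $\Sigma=\diag(I,-I)$. Adding $\re(\hat H+\Delta)\ge0$ and $\re\Sigma\Delta\Sigma\ge0$ gives
\[
\begin{bmatrix}I+2\re\Delta_1&H\\H^H&I+2\re\Delta_2\end{bmatrix}\ge0 .
\]
The diagonal blocks are at most $(I+\Delta_1)(I+\Delta_1)^H$ and $(I+\Delta_2)^H(I+\Delta_2)$. The functions $Y_j=(I+\Delta_j)^{-1}$ are analytic contractions, and a congruence with $\diag(Y_1,Y_2^H)$ shows that
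\[
G=Y_1HY_2
\]
is passive. At each frequency write $H=X+E$ with $|X|_\infty\le1$ and $|E|_q=d_q$. Since $I-Y_j=\Delta_jY_j$, the identity
\[
H-G=(I-Y_1)X+Y_1X(I-Y_2)+E-Y_1EY_2
\]
gives $|H-G|_q\le2|\Delta|_q+2d_q\le4|\Delta|_q$. The bound on the order follows from $\deg Y_j\le\deg\Delta$.
\end{proof}

We need four known facts. For $1<a<\infty$, a weight $w$ belongs to the Muckenhoupt class $\As_a$ if $[w]_a=\sup_J\langle w\rangle_J\langle w^{-1/(a-1)}\rangle_J^{a-1}$ is finite.
\begin{itemize}
\item[(F1)] The operator $M_r$ is bounded on $L^t$ for $t>r$, and $\Ps_{\sigma+i\omega}u\le M_1u(\omega)$. If $u$ is bounded and $1\le a<r$, then $M_a(M_ru)\le c(a,r)M_ru$ \cite{cr}. In particular $[M_ru]_2\le c(r)$ for $r>1$ and $u\not\equiv0$.
\item[(F2)] The projection $P_+$ is bounded on $L^a(w)$ if and only if $w\in\As_a$. Such weights satisfy $\int w(1+|\omega|)^{-a}d\omega<\infty$ and $\log w\in L^1(\mu)$ \cite{hmw}. For $w\in\As_a$, $1<q<\infty$ and matrix functions $h\in L^2$ of any size,
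\[
\int|P_+h|_q^a\,w\,d\omega\le\beta^a\int|h|_q^a\,w\,d\omega ,
\]
where $\beta$ depends only on $a$, $q$ and a bound for $[w]_a$. See \cite{bourgain} for $w=1$ and \cite{hh} for the passage to weights.
\item[(F3)] If $T\ge0$ and both $T$ and $\log\det T$ are in $L^1(\mu)$, then $T=O_1^HO_1=O_2O_2^H$ with outer functions $O_j$ such that $O_j/(1+s)\in\Hs^2$ and $2\log|\det O_j(s)|=\Ps_s\log\det T$ \cite{wm}.
\item[(F4)] If $U$ is a bounded matrix function and $|\int g^HUf\,d\omega|\le\rho\|f\|_{L^2}\|g\|_{L^2}$ for all vector functions $f\in\Hs^2$ and $g\perp\Hs^2$, then $|U-Y|_\infty\le\rho$ for some $Y\in\Hs^\infty$. This is the Nehari--Page theorem \cite{peller}.
\end{itemize}

A \emph{test function} is a strictly proper rational matrix $h(s)$ with $p$ rows, any number of columns, and poles only at $\pm1$. For a matrix weight $T\ge0$ and a set $\Bs$ of such weights we write
\[
\|h\|_T^2=\int\tr(h^HTh)\,d\omega,\qquad \|h\|_\Bs=\sup_{T\in\Bs}\|h\|_T .
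\]
In the applications $\Bs$ is the positive part of the unit ball of the error norm.

\begin{thm}\label{maj}
Let $\Bs$ be a convex, weakly compact subset of $L^1(\mu)$ consisting of positive semidefinite $p\times p$ functions, and containing some $T_*$ with $\log\det T_*\in L^1(\mu)$. Suppose that
\begin{equation}\label{hyp}
\|P_+h\|_\Bs\le b\,\|h\|_\Bs
\end{equation}
for all test functions. Then for every $W\in\Bs$ there are an analytic majorant $\Delta$ of $W$ and a weight $T\in\Bs$ such that $|\Delta(i\omega)|_q\le32b^2|T(\omega)|_q$ for all $q$.
\end{thm}
\begin{proof}
First we show that for every $S\in\Bs$ there is an $S'\in\Bs$ with
\begin{equation}\label{two}
\|P_+h\|_S\le b\,\|h\|_{S'}
\end{equation}
for all one-column test functions $h$. Given finitely many of them, $h_1,\dots,h_m$, consider
\[
\sum_j\lambda_j\big(b^2\|h_j\|_{S'}^2-\|P_+h_j\|_S^2\big),\qquad\lambda_j\ge0,\quad\sum_j\lambda_j=1 .
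\]
For fixed $\lambda$ the maximum over $S'\in\Bs$ is nonnegative, by (\ref{hyp}) applied to the matrix with columns $\sqrt{\lambda_j}\,h_j$. By the minimax theorem, one $S'$ satisfies (\ref{two}) for all of $h_1,\dots,h_m$. Each inequality (\ref{two}) defines a weakly closed subset of $\Bs$, so compactness proves the claim.

Next put $T_0=(W+T_*)/2$, $T_{l+1}=T_l'$ and $T=\sum_{l\ge0}2^{-l-1}T_l$. Then $T\in\Bs$, $T\ge(W+T_*)/4$, and
\[
\|P_+h\|_T^2\le b^2\sum_{l\ge0}2^{-l-1}\|h\|_{T_{l+1}}^2\le2b^2\|h\|_T^2 .
\]
Take $h=f+\lambda g$, with $f$ a stable and $g$ an anti-stable one-column test function. Minimizing over $\lambda\in\mathbb C$ gives
\[
\Big|\int g^HTf\,d\omega\Big|\le\rho\,\|f\|_T\|g\|_T,\qquad\rho=\Big(1-\frac1{2b^2}\Big)^{1/2}\le1-\frac1{4b^2}.
\]

Finally, factor $T$ as in (F3). The matrices $T^{1/2}O_1^{-1}$ and $O_2^{-1}T^{1/2}$ are unitary, and hence so is $U=O_2^{-1}TO_1^{-1}$. We have $g^HTf=(O_2^Hg)^HU(O_1f)$. Since the factors are outer, the functions $O_1f$ are dense in $\Hs^2$ and the functions $O_2^Hg$ are dense in its orthogonal complement. By (F4) there is a $Y\in\Hs^\infty$ with $|U-Y|_\infty\le\rho$. Put $\Delta=16b^2O_2YO_1$. Then $\Delta/(1+s)^2\in\Hs^1$, so $\Delta$ is the Poisson integral of its boundary values. On the axis
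\[
\Delta=16b^2\,T^{1/2}(I-E)T^{1/2}\qquad\text{with}\quad|E|_\infty\le\rho .
\]
Hence $\re\Delta\ge4T\ge W$, and H\"older's inequality gives $|\Delta|_q\le32b^2|T|_q$.
\end{proof}

From now on $r>1$ and $Q$ is a finite subset of $(1,\infty]$, the main case being $Q=\{2,\infty\}$. The letter $c$ denotes constants that depend only on $r$ and $Q$.

\begin{cor}\label{cormaj}
Every bounded measurable $W(\omega)\ge0$, of any size, has a bounded analytic majorant with $|\Delta(i\omega)|_q\le c\,M_r|W|_q(\omega)$ for all $q\in Q$.
\end{cor}
\begin{proof}
Assume $W\not\equiv0$, put $\tau_q=M_r|W|_q$, and let $\Bs$ consist of all $T\ge0$ with $|T|_q\le\tau_q$ for every $q\in Q$. This set is convex and weakly compact, and it contains $W$ and $T_*=p^{-1}(\min_q\tau_q)I$. It remains to prove (\ref{hyp}) with $b\le c$.

Fix a test function $h$ and a frequency, and choose an orthonormal basis in which $hh^H=\diag(x)$. The dual of a maximum of norms is the infimal convolution of their duals. Hence there are vectors $y\ge0$ and $x^{(q)}\ge0$ with $|y|_q\le\tau_q$ for all $q\in Q$ and
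\[
x=\sum_qx^{(q)},\qquad y^Tx=\sum_q\tau_q\,|x^{(q)}|_{q'} .
\]
Put $h_q=\diag(x_j^{(q)}/x_j)\,h$, with $0/0=0$. Then $h=\sum_qh_q$ and $h_qh_q^H\le\diag(x^{(q)})$. These choices can be made measurably in $\omega$, and the matrices $\diag(y)$ then define a member of $\Bs$. Therefore
\[
\sum_q\int|h_q|_{2q'}^2\,\tau_q\,d\omega\le\|h\|_\Bs^2 .
\]
We have $2\le2q'<\infty$, and $[\tau_q]_2\le c$ by (F1). H\"older's inequality and (F2) now give
\[
\|P_+h\|_\Bs\le\sum_q\Big(\int|P_+h_q|_{2q'}^2\,\tau_q\,d\omega\Big)^{1/2}\le c\sum_q\Big(\int|h_q|_{2q'}^2\,\tau_q\,d\omega\Big)^{1/2}\le c\,\|h\|_\Bs .\qedhere
\]
\end{proof}

\begin{remark}
For $p=1$ the maximal function $M_rW$ can itself play the role of $T$. No matrix maximal function can do so. Let $W=e_le_l^T$ for $2^{-l}<|\omega|\le2^{1-l}$, where $e_1,\dots,e_p$ are the unit vectors, and $W=0$ elsewhere. Then $|W|_2\le1$, but a matrix that dominates all averages of $W$ about the origin has Frobenius norm at least $\sqrt p/2$.
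\end{remark}

\section{NEARNESS AT EVERY FREQUENCY}
\begin{thm}\label{main}
Let $r>1$ and let $Q\subset(1,\infty]$ be finite. For every real stable immittance or scattering matrix $H$ there is a real stable passive $G$, reciprocal if $H$ is, such that
\begin{equation}\label{mainb}
d_q(\omega)\le|G(i\omega)-H(i\omega)|_q\le c\,M_rd_q(\omega)
\end{equation}
for all $q\in Q$ and almost all $\omega$. The constant $c$ depends only on $r$ and $Q$.
\end{thm}
\begin{proof}
Apply Corollary \ref{cormaj} to the function $W$ of Proposition \ref{red}, and use Remark \ref{sym}. The lower bound is Proposition \ref{lower}.
\end{proof}

\begin{cor}
There is an absolute constant $c$ with the following property. Every real stable $H$ has a passive approximant $G$ such that, for every passive $G_0$, for $q=2,\infty$ and for all $2\le t\le\infty$,
\[
\big\||G-H|_q\big\|_{L^t}\le c\,\big\||G_0-H|_q\big\|_{L^t}\qquad\text{and}\qquad|G-G_0|_q\le c\,M_{3/2}|H-G_0|_q .
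\]
\end{cor}
\begin{proof}
Take $r=3/2$ and $Q=\{2,\infty\}$, and use $d_q\le|G_0-H|_q$ together with (F1).
\end{proof}

If $G_0$ is the unknown device that $H$ was fitted to, the second inequality says that passivation preserves the local accuracy of the fit. In practice one also prescribes a tolerance $\tau(\omega)$ and measures the error relative to it. The next theorem says when matrix nearness remains a reliable guide.

\begin{thm}\label{weights}
Let $1<t,q\le\infty$, and let $\tau$ be even and positive almost everywhere. If $\tau^{t'}\in\As_{2t'}$, then every real stable immittance or scattering matrix $H$ has a real passive approximant $G$ with
\begin{equation}\label{wb}
\big\||G-H|_q/\tau\big\|_{L^t}\le\gamma\,\|d_q/\tau\|_{L^t},
\end{equation}
where $\gamma$ depends only on $t$, $q$ and $[\tau^{t'}]_{2t'}$. Conversely, if $\tau$ is bounded and continuous, and (\ref{wb}) can be achieved with one $\gamma$ for all real stable rational scalar immittances, then $\tau^{t'}\in\As_{2t'}$.
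\end{thm}
\begin{proof}
Let $\Bs$ consist of all $T\ge0$ with $\||T|_q/\tau\|_{L^t}\le1$. By (F2) we have $\tau/(1+\omega^2)\in L^{t'}$, so $\Bs$ is weakly compact in $L^1(\mu)$. A small multiple of $\tau(1+\omega^2)^{-1}I$ serves as $T_*$. By duality
\[
\|h\|_\Bs=\Big(\int|h|_{2q'}^{2t'}\,\tau^{t'}\,d\omega\Big)^{1/(2t')},
\]
so (\ref{hyp}) is an instance of (F2). If $0<\|d_q/\tau\|_{L^t}<\infty$, then (\ref{wb}) follows from Theorem \ref{maj}, applied to a multiple of $W$, and Proposition \ref{red}. The other cases are trivial.

For the converse let $v\ge0$ be even and continuous, with compact support in $\{\tau>0\}$. By the Weierstrass theorem there are real polynomials $H_n$ in $(1-s)/(1+s)$ with
\begin{equation}\label{Hn}
v-1/n\le-\re H_n(i\omega)\le v .
\end{equation}
Their violations are at most $v$. Let $G_n$ satisfy (\ref{wb}). A weak-$*$ limit point of $G_n-H_n$ is a function $\Delta\in\Hs^t$ with $\re\Delta\ge v$ and $\|\Delta/\tau\|_{L^t}\le\gamma\|v/\tau\|_{L^t}$. Let $u\in L^{2t'}$ be real and let $f=P_+u$. The product $\Delta f\,\overline{(u-f)}$ is in $\Hs^1$ and so has integral zero. Consequently
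\begin{equation}\label{test}
\int v|f|^2d\omega\le\re\int\Delta|f|^2d\omega\le\int|\Delta|\,|u|\,|f|\,d\omega .
\end{equation}
If $u$ is even or odd, then $|f|$ is even. Taking the supremum over $v$ with $\|v/\tau\|_{L^t}\le1$ gives
\[
\big\|\tau|f|^2\big\|_{L^{t'}}\le\gamma\,\|\tau u^2\|_{L^{t'}}^{1/2}\,\big\|\tau|f|^2\big\|_{L^{t'}}^{1/2}.
\]
All these norms are finite because $\tau$ is bounded. Splitting a general $u$ into even and odd parts shows that $P_+$ is bounded on $L^{2t'}(\tau^{t'})$, and (F2) completes the proof.
\end{proof}

Thus the condition is $\tau\in\As_2$ for the worst case error and $\tau^2\in\As_4$ for least squares. For instance, $\tau=\min(1,|\omega^2-1|^a)$ with $a\ge0$ asks for high accuracy near $\omega=1$. It is admissible in least squares exactly when $a<3/2$, although $P_+$ is bounded in that error norm only when $a<1/2$.

\section{RATIONAL PASSIVE APPROXIMANTS}
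The majorants found so far come from a compactness argument, which gives no control of the order. We now construct one that continues analytically across the imaginary axis, and then approximate it rationally. Let $H(s)=C(sI-A)^{-1}B+D$ be real, with $A$ a Hurwitz stable $N\times N$ matrix and $N\ge1$. Let $\kappa\ge2$ be an upper bound for $N$, $p$, the spectral norms of $A,B,C,D$, and $\sup_\omega|(i\omega I-A)^{-1}|_\infty$.

\begin{thm}\label{rat}
Let $r>1$, let $Q\subset(1,\infty]$ be finite, and let $0<\varepsilon\le1/2$. In both the immittance and the scattering case there is a real stable rational passive $G$, reciprocal if $H$ is, such that
\[
\deg G\le c\,pN\log^4(\kappa/\varepsilon),\qquad|G(i\omega)-H(i\omega)|_q\le c\,M_rd_q(\omega)+\varepsilon
\]
for all $q\in Q$ and all $\omega$. The constant $c$ depends only on $r$ and $Q$.
\end{thm}
\begin{proof}
By Proposition \ref{red} it suffices to treat an immittance, and to find a stable rational majorant $\Delta$ of $V$, of the stated order, with $|\Delta|_q\le c(M_rd_q+\alpha p)$. Here $c$ will not depend on $\alpha$, and we take for $\alpha$ a small constant multiple of $\varepsilon/p$. Since $M_r$ increases with $r$, we may assume $r\le2$. Put $\ell=\log(\kappa/\varepsilon)$, and let $K$ denote varying quantities of the form $(\kappa/\varepsilon)^c$.

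\emph{Step 1: a rational upper bound on the axis.} This step follows \cite{kno}. For $m\ge5$ let $\pi_m(x)=\prod_{k=0}^{m-1}(x+e^{-k/\sqrt m})$. Newman \cite{newman} proved that
\[
\rho_m(x)=x\,\frac{\pi_m(x)-\pi_m(-x)}{\pi_m(x)+\pi_m(-x)}
\]
is within $3e^{-\sqrt m}$ of $|x|$ on $[-1,1]$. At a finite pole we have $|\pi_m(x)|=|\pi_m(-x)|$, so $x=iy$. Moreover $\sum_k\arctan(|y|e^{k/\sqrt m})\ge\pi/2$ there, so $|y|\ge e^{-\sqrt m}/m$. Take $a=2\kappa^3$, $m=\lceil\log^2(4a/\alpha)\rceil$ and
\[
\varphi(x)=\tfrac12\big(x+a\rho_m(x/a)\big)+2ae^{-\sqrt m},\qquad Z(s)=\tfrac12\big(H(s)+H(-s)^T\big).
\]
Then $W_0(s)=\varphi(-Z(s))$ has order at most $2N(m+1)$, and $V<W_0\le V+\alpha I$ on the axis, infinity included.

If $|\re s|\le1/(2\kappa)$, then $Z(s)$ is within $2\kappa^4|\re s|$ of a Hermitian matrix. If $|s|\ge2\kappa$, it is within $2\kappa^2/|s|$ of one. The finite poles of $\varphi$ have imaginary parts of modulus at least $1/K$. Hence all poles of $W_0$ satisfy
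\begin{equation}\label{poles}
1/K\le|\re s|\le|s|\le K .
\end{equation}
Spectral factorization \cite{youla} gives $W_0=\Psi^H\Psi$ on the axis, with $\Psi$ stable and rational. Its poles $s_1,\dots,s_n$, counted with multiplicity, satisfy (\ref{poles}), and $n\le cN\ell^2$. Put $\Psi_0=\Psi-\Psi(\infty)$ and $u_q(\omega)=|\Psi_0(i\omega)|_{2q}^2$. If $\Psi_0=0$, the constant $\Delta=W_0$ will do, so we assume otherwise. We have $u_q\le2|W_0|_q+2|W_0(\infty)|_q$, and long intervals show that $|W_0(\infty)|_q\le M_r|W_0|_q$ everywhere. Thus
\begin{equation}\label{uq}
|W_0(\infty)|_q+M_ru_q\le5(M_rd_q+\alpha p).
\end{equation}

\emph{Step 2: enlarging the halfplane.} Fix $\delta=\delta(r)\in(0,1/4]$ such that $\theta=1+\delta$ satisfies $\theta^2<r$. Define
\[
\eta(\omega)=\delta\Big(\sum_{j=1}^n|i\omega-s_j|^{-1}\Big)^{-1},\qquad\Omega=\{\sigma+i\omega:\sigma>-\eta(\omega)\}.
\]
Then $\eta\ge1/K$ and $|\eta'|\le\delta$. Let $\Theta(s)=\prod_j(s+\bar s_j)/(s-s_j)$. For $s=i\omega-\sigma$ with $0\le\sigma\le\eta(\omega)$, the numbers $x_j=\sigma/|i\omega-s_j|$ have sum at most $1/4$, and therefore
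\[
|\Theta(s)|\le\prod_j\frac{1+x_j}{1-x_j}\le3 .
\]
The function $\Psi_0/\Theta$ is bounded and analytic in the left halfplane. It follows that $\Psi_0$ is bounded and analytic on $\overline\Omega$. By the Poisson formula and (F1),
\begin{equation}\label{bd}
|\Psi_0(i\omega-\eta(\omega))|_{2q}^2\le9M_1u_q(\omega)\le9M_ru_q(\omega).
\end{equation}
We also have $|\Theta(s)|\le3$ for $|s|\ge4n\max_j|s_j|$, so $|\Psi_0|_{2q}\le K$ in that region. The Schwarz lemma at infinity gives $u_q\le K/(1+\omega^2)$, whence
\begin{equation}\label{decay}
M_ru_q(\omega)\le K(1+|\omega|)^{-1/2}.
\end{equation}

\emph{Step 3: a majorant in $\Omega$.} Let $\psi$ map the right halfplane conformally onto $\Omega$, with $\psi(\infty)=\infty$. The boundary of $\Omega$ is a Lipschitz graph. Hence $\psi$ extends to a homeomorphism of the closures, is locally absolutely continuous on the axis, and satisfies $|\arg\psi'|\le\delta$ \cite[Section 1]{kenig}. Let $\chi(x)$ be the imaginary part of $\psi(ix)$. Then $\chi'=\re\psi'$ is comparable to $|\psi'|$.

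For $|k|\le1/\delta$ the argument of $(\psi')^k$ is at most $1$ in modulus, so $\Ps_s|\psi'|^k\le2\re\psi'(s)^k$. Given an interval $J$ with centre $x_0$, take $s=|J|/2+ix_0$ and $\lambda=|\psi'(s)|$. We obtain $\langle(\chi')^k\rangle_J\le c\lambda^k$. For any $g\ge0$, H\"older's inequality and a change of variables give
\[
\langle g\circ\chi\rangle_J^\theta\le\langle g^\theta\rangle_{\chi(J)}\,\langle\chi'\rangle_J\,\langle(\chi')^{-1/\delta}\rangle_J^\delta\le c\,\langle g^\theta\rangle_{\chi(J)} .
\]
Replacing $g$ by $g^\theta$ yields $M_\theta(g\circ\chi)\le c\,(M_{\theta^2}g)\circ\chi$.

Now let $W_1(x)=(\Psi_0^H\Psi_0)(\psi(ix))$ and $\tau_q=M_\theta|W_1|_q$. By (\ref{bd}), the last inequality and (F1), we have $\tau_q\le c\,(M_ru_q)\circ\chi$. Corollary \ref{cormaj}, with $\theta$ in place of $r$, provides a bounded majorant $\Delta_1$ of $W_1$ with $|\Delta_1|_q\le c\tau_q$. Put $\Delta_0=\Delta_1\circ\psi^{-1}$. For each vector $y$ the function $y^H\Psi_0^H\Psi_0y$ is bounded and subharmonic in $\Omega$, so
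\begin{equation}\label{dom}
\re\Delta_0\ge\Psi_0^H\Psi_0\quad\text{throughout }\Omega .
\end{equation}
Suppose that $\psi(w)=\sigma+i\omega$ and $\omega=\chi(x)$. Then $\psi(w)-\psi(ix)>0$. Difference quotients of $\psi$ have argument at most $\delta$ in modulus, so $|\arg(w-ix)|\le\delta$. Harnack's inequality and (F1) give $|\Delta_1(w)|_q\le c\,\Ps_w\tau_q\le c\,M_1\tau_q(x)\le c\,\tau_q(x)$. Hence
\begin{equation}\label{ins}
|\Delta_0(\sigma+i\omega)|_q\le c\,M_ru_q(\omega)\quad\text{throughout }\Omega .
\end{equation}
This holds first for almost all $\omega$, and then for all $\omega$ because both sides are continuous.

\emph{Step 4: discretization.} In the Appendix we deduce from (\ref{decay}) and (\ref{ins}) that there is a stable rational $\Delta_2$ of order at most $c\,pn\ell^2\le c\,pN\ell^4$ with $|\Delta_2-\Delta_0|_\infty\le\alpha$ on the axis. Put
\[
\Delta=2\big(W_0(\infty)+\Delta_2+\alpha I\big).
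\]
By (\ref{dom}), $\re\Delta\ge2\Psi(\infty)^H\Psi(\infty)+2\Psi_0^H\Psi_0\ge W_0\ge V$ on the axis. The required bound on $|\Delta|_q$ follows from (\ref{uq}) and (\ref{ins}).
\end{proof}

\begin{remark}
The poles of $\Delta$ are determined by $\eta$, as the Appendix shows, and can be found without knowing $\Delta_0$. Once they are fixed, the inequalities $\re\Delta\ge V$ and $|\Delta|_q\le c(M_rd_q+\alpha p)$ are convex constraints on finitely many matrix coefficients. The proof shows that these constraints are feasible.
\end{remark}

\section{LEAST SQUARES ALGORITHM}
Write $\|F\|^2=\int|F(i\omega)|_2^2\,d\omega$. For an immittance, one clipping followed by one stable projection produces a passive system. For a scattering matrix this is no longer so, but the two steps can be repeated. Start with $H_0=H$. Given the singular value decomposition $H_k(i\omega)=U_1\Sigma U_2^H$, put
\[
E_k(i\omega)=U_1(\Sigma-I)_+U_2^H,\qquad H_{k+1}=H_k-P_+E_k .
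\]
The iterates are in general irrational.

\begin{thm}\label{ls}
Let $H$ be a stable scattering matrix with $d_2\in L^2$, and let $e=\inf\|G-H\|$ over all passive $G$. Then
\[
\|d_2\|_{L^2}\le e\le\sqrt2\,\|d_2\|_{L^2},
\]
and $\sqrt2$ is the best constant. The iterates converge to a passive $G_*$, with $\|H_k-G_*\|\le2^{1-k/2}e$ for all $k\ge0$.
\end{thm}
\begin{proof}
The lower bound is Proposition \ref{lower}. We prove the upper bound for any $F\in H+\Hs^2$, whose violation we denote by $V_F$. The idea of dividing by an outer function is as in \cite{klw,pisier}. Let $S=(I+V_F)^2$, so that $S\ge I$ and $S\ge F^HF$. For $a>0$ choose an outer $O$ with $O^HO=S$ and $O(a)>0$. Then $G_a=FO^{-1}$ is passive and $F-G_a=G_a(O-I)$. Since $\tr O(a)\ge p+\log\det O(a)$, (F3) gives
\[
\Ps_a|F-G_a|_2^2\le\Ps_a\tr S-2\tr O(a)+p\le\Ps_a\tr(S-I-\log S)\le2\,\Ps_a|V_F|_2^2 .
\]
The last step uses $x^2-1-2\log x\le2(x-1)^2$ for $x\ge1$. Multiply by $\pi a$ and let $a\to\infty$. A weak-$*$ limit point $G$ of the $G_a$ is passive and satisfies $\|F-G\|^2\le2\int|V_F|_2^2\,d\omega$.

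For sharpness take $H=1+\epsilon/(1+s)$ with $\epsilon>0$. Then $d_2\le(\epsilon+\epsilon^2/2)/(1+\omega^2)$. A passive $G$ at finite distance satisfies $\re(H-G)\ge\epsilon/(1+\omega^2)$ and $\|H-G\|^2=2\|\re(H-G)\|^2$. Hence $e\ge\sqrt2\,\|d_2\|_{L^2}/(1+\epsilon/2)$, and we let $\epsilon\to0$.

Convergence now follows by the usual argument for alternating projections \cite{bb}. In the affine Hilbert space $H+L^2$, the iteration projects first onto the convex set of pointwise contractions and then onto $H+\Hs^2$. So every passive $G$ in this space satisfies
\[
\|H_{k+1}-G\|^2\le\|H_k-G\|^2-\|E_k\|^2 .
\]
Let $e_k$ be the distance from $H_k$ to the passive functions. We have shown that $e_k^2\le2\|E_k\|^2$, so $e_{k+1}^2\le e_k^2/2$. The displayed inequality also gives $\|H_l-H_k\|\le2e_k$ for $l\ge k$, which completes the proof.
\end{proof}

\section{TWO COUNTEREXAMPLES}
Both examples use real stable rational immittances, and allow $G$ to be any passive function.

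\subsection{First example}
Theorem \ref{main} is false for $r=1$, even with one port. Suppose that it holds with a constant $\gamma$. Let $v\ge0$ be even, continuous, compactly supported and not zero, and let $\tilde v$ be its Hilbert transform. The systems (\ref{Hn}) yield in the limit a $\Delta\in\Hs^\infty$ with $\re\Delta\ge v$ and $|\Delta|\le\gamma M_1v$. Put
\[
u=\frac{\tilde v\,v}{(M_1v)^2}\in L^2,\qquad f=P_+u,\qquad X(v)=\int\frac{\tilde v^2\,v}{(M_1v)^2}\,d\omega .
\]
By (\ref{test}) and the Cauchy--Schwarz inequality, $\int v|f|^2d\omega\le\gamma^2X(v)$. Since $X(v)=-\int\tilde uv\,d\omega$ and $|\tilde u|\le2|f|$, a second application of that inequality gives $X(v)\le4\gamma^2\int v\,d\omega$.

If $v$ is not even, apply this to $v(\omega-a)+v(-\omega-a)$ and let $a\to\infty$. This gives $X(v)\le8\gamma^2\int v\,d\omega$. The Hilbert transform and $M_1$ are of weak type $(1,1)$, so Fatou's lemma extends the bound to every nonzero integrable $v\ge0$. But Reguera and Thiele \cite{rt} constructed integrable weights for which $X(v)/\int v\,d\omega$ is arbitrarily large, a contradiction.

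\subsection{Second example}
For the trace norm the constant must grow with the number of ports. Choose even continuous functions $0\le v_j\le1$, $j=1,\dots,p$, with disjoint compact supports and $\mu\{v_j=1\}\ge1/(2p)$. As in (\ref{Hn}), there is a diagonal rational $H$ with $v_j\le-\re H_{jj}\le v_j+1/p$. Then $d_1\le2$. We claim that every passive $G$ satisfies
\[
\gamma:=\big\||G-H|_1\big\|_{L^\infty}\ge\tfrac17\log p .
\]
Assume that $\gamma$ is finite and put $a=\gamma/p$. Some diagonal entry $\Delta=(G-H)_{jj}$ has $\int|\Delta|\,d\mu\le a$, and $\re\Delta\ge v_j$. The bounded analytic function $F=\Delta\log(1+\Delta/a)$ satisfies
\[
|F(1)|\le|\Delta(1)|^2/a\le a,\qquad\re F\ge v_j\log(1+v_j/a)-\tfrac\pi2|\Delta|\quad\text{on the axis}.
\]
Integrating against $\mu$ gives $\frac1{2p}\log(1+1/a)\le3a$. Hence $p\le\gamma e^{6\gamma}\le e^{7\gamma}$, as claimed.

\section{CONCLUSION}
For a stable immittance or scattering matrix, the frequency-wise distance to passivity controls the error of an actual passive system. The cost of causality is at most a maximal average of exponent $r>1$ and a constant that does not depend on the system. This holds in the Frobenius and spectral norms at once, and it does not extend to $r=1$ or to the trace norm. For rational data, an extra error $\varepsilon$ permits a rational approximant of order $O(pN\log^4(\kappa/\varepsilon))$. Apart from the factor $\sqrt2$ in Theorem \ref{ls}, the constants have not been optimized, and we do not claim that the order bound is sharp.

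\section{APPENDIX}
We carry out Step 4 of Theorem \ref{rat} by multipole expansions in the manner of \cite{gr}. Let $\xi(x)=ix-\eta(x)/2$ for real $x$. This curve lies in $\Omega$, and $|\xi'|\le2$. By (\ref{decay}) and (\ref{ins}) we have $|\Delta_0(\sigma+ix)|_\infty\le K(1+|x|)^{-1/2}$ throughout $\Omega$. Cauchy integrals over large circular arcs therefore tend to zero, and for $s=i\omega$
\[
\Delta_0(s)=\frac1{2\pi i}\int_{-\infty}^\infty\frac{\Delta_0(\xi(x))\,\xi'(x)}{s-\xi(x)}\,dx .
\]
Since $\eta\ge1/K$, we have $|s-\xi(x)|\ge(1+|x-\omega|)/K$. By H\"older's inequality with exponents $4$ and $4/3$, the part $|x|>\omega_0$ of the integral has norm at most $K\omega_0^{-1/4}$, uniformly in $\omega$. Choose $\omega_0=(\kappa/\varepsilon)^c$ so that this is at most $\alpha/2$.

Divide $[-\omega_0,\omega_0]$ into consecutive intervals $J$ with left endpoint $x_J$ and length $\eta(x_J)/8$, the last one possibly shorter. Every full interval contributes at least $1/9$ to $\int dx/\eta$. By (\ref{poles}),
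\[
\int_{-\omega_0}^{\omega_0}\frac{dx}{\eta(x)}\le\frac{2n}\delta\operatorname{arsinh}(K\omega_0)\le c\,n\ell ,
\]
so there are at most $c\,n\ell$ intervals. Put $\xi_J=\xi(x_J)$. The arc over $J$ has length at most $\eta(x_J)/4\le|s-\xi_J|/2$. On this arc we replace $1/(s-\xi)$ by
\[
\sum_{l=0}^{k-1}\frac{(\xi-\xi_J)^l}{(s-\xi_J)^{l+1}} .
\]
The resulting error is at most $2^{-k}K$ for each arc. Some $k\le c\ell$ therefore makes the sum of these errors at most $\alpha/2$. We obtain a strictly proper rational matrix $\Delta_2$, within $\alpha$ of $\Delta_0$ on the axis, whose entries have the common Hurwitz denominator $\prod_J(s-\xi_J)^k$. Its order is at most $c\,pn\ell^2$.

\begin{thebibliography}{99}
\bibitem{sgt} S. Grivet-Talocia, Passivity enforcement via perturbation of Hamiltonian matrices, IEEE Trans. Circuits Syst. I 51 (2004).
\bibitem{coelho} C. P. Coelho, J. Phillips, L. M. Silveira, A convex programming approach for generating guaranteed passive approximations to tabulated frequency-data, IEEE Trans. Comput.-Aided Design 23 (2004).
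\bibitem{klap} J. Nicodemus, M. Voigt, S. Gugercin, B. Unger, KLAP: KYP lemma based low-rank approximation for $\mathcal H_2$-optimal passivation, arXiv:2501.05178.
\bibitem{gillis} N. Gillis, P. Sharma, Finding the nearest positive-real system, SIAM J. Numer. Anal. 56 (2018).
\bibitem{fazzi} A. Fazzi, N. Guglielmi, C. Lubich, Finding the nearest passive or non-passive system via Hamiltonian eigenvalue optimization, arXiv:2010.15954.
\bibitem{cherifi} K. Cherifi, N. Gillis, P. Sharma, Computing the nearest scattering passive system, arXiv:2501.11903.
\bibitem{kno} L. Knockaert, Global passive system approximation, arXiv:1209.5108.
\bibitem{hs} H. Helson, G. Szeg\H{o}, A problem in prediction theory, Ann. Mat. Pura Appl. 51 (1960).
\bibitem{hmw} R. Hunt, B. Muckenhoupt, R. Wheeden, Weighted norm inequalities for the conjugate function and Hilbert transform, Trans. Amer. Math. Soc. 176 (1973).
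\bibitem{cr} R. R. Coifman, R. Rochberg, Another characterization of BMO, Proc. Amer. Math. Soc. 79 (1980).
\bibitem{rdf} J. L. Rubio de Francia, Factorization theory and $A_p$ weights, Amer. J. Math. 106 (1984).
\bibitem{pousson} H. R. Pousson, Systems of Toeplitz operators on $H^2$. II, Trans. Amer. Math. Soc. 133 (1968).
\bibitem{tv} S. Treil, A. Volberg, Wavelets and the angle between past and future, J. Funct. Anal. 143 (1997).
\bibitem{klw} V. Kaftal, D. Larson, G. Weiss, Quasitriangular subalgebras of semifinite von Neumann algebras are closed, J. Funct. Anal. 107 (1992).
\bibitem{pisier} G. Pisier, Interpolation between $H^p$ spaces and non-commutative generalizations I, Pacific J. Math. 155 (1992).
\bibitem{bhatia} R. Bhatia, Matrix Analysis, Springer, 1997.
\bibitem{bourgain} J. Bourgain, Vector-valued singular integrals and the $H^1$-BMO duality, in: Probability Theory and Harmonic Analysis, Dekker, 1986.
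\bibitem{hh} T. S. H\"anninen, T. P. Hyt\"onen, The $A_2$ theorem and the local oscillation decomposition for Banach space valued functions, J. Operator Theory 72 (2014).
\bibitem{wm} N. Wiener, P. Masani, The prediction theory of multivariate stochastic processes I, Acta Math. 98 (1957).
\bibitem{peller} V. V. Peller, Hankel Operators and Their Applications, Springer, 2003.
\bibitem{newman} D. J. Newman, Rational approximation to $|x|$, Michigan Math. J. 11 (1964).
\bibitem{youla} D. C. Youla, On the factorization of rational matrices, IRE Trans. Inform. Theory 7 (1961).
\bibitem{kenig} C. E. Kenig, Weighted $H^p$ spaces on Lipschitz domains, Amer. J. Math. 102 (1980).
\bibitem{bb} H. H. Bauschke, J. M. Borwein, On the convergence of von Neumann's alternating projection algorithm for two sets, Set-Valued Anal. 1 (1993).
\bibitem{rt} M. C. Reguera, C. Thiele, The Hilbert transform does not map $L^1(Mw)$ to $L^{1,\infty}(w)$, Math. Res. Lett. 19 (2012).
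\bibitem{gr} L. Greengard, V. Rokhlin, A fast algorithm for particle simulations, J. Comput. Phys. 73 (1987).
\end{thebibliography}
\end{document}
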